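# Privacy Amplification without Anonymity for Reward Estimation from Preference Based Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Response (RR) is the standard way to protect labelers when a reward model is learned from comparisons. The trained model is credited only with the local budget $\varepsilon_0$. Amplification by shuffling does not apply, because each label is tied to a public feature vector that identifies its owner.

We show that amplification occurs anyway. For any $n$ fixed-point feature vectors in $d$ dimensions and $\varepsilon_0\le1$, the unmodified de-biased estimator gives central $(\varepsilon,\delta)$-privacy to all but $\widetilde O(d\varepsilon_0^2/\varepsilon^2)$ labelers. This count is optimal up to logarithmic factors. For log-concave features there are no exceptions, and $\varepsilon=\widetilde O(\varepsilon_0\sqrt{d/n})$. We also prove a dimension-free theorem: a sum of independent bounded vectors, smoothed just enough to hide one summand, is as private as Gaussian noise of the same covariance. It follows that the multiplicative cost of local privacy and the additive cost of central privacy are the same cost, measured in two different budgets.

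## 1. Introduction

Reward models for preference-based reinforcement learning are trained on human comparisons between pairs of responses (Zhu et al., 2023). Prompts and responses are typically public, while a labeler's choice is sensitive. Label differential privacy (DP) formalizes this situation (Ghazi et al., 2021). In the *local* model, each labeler randomizes her own answer. In the *central* model, only the released estimate has to be private.

Chowdhury & Zhou (2023) estimate a linear reward from RR labels and pay a multiplicative factor $\frac{e^{\varepsilon_0}+1}{e^{\varepsilon_0}-1}$ in the error. Central methods pay only an additive term (Cai et al., 2023), and they explain the difference as the price of working in both models at once. Later work has sharpened each side with separate algorithms (Chowdhury et al., 2024; Cho & Sun, 2026; Chua et al., 2026). The central guarantee of the RR estimator has remained the trivial one, $\varepsilon_0$. We ask how private this estimator really is.

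The usual route from local to central privacy is shuffling (Erlingsson et al., 2019; Cheu et al., 2019), which hides a user among others who could have sent the same message. Here labeler $i$ contributes $\pm x_i$ for her own public vector $x_i$, so a shuffle hides nothing.

The estimator uses only the sum of these contributions, but a sum can also fail to hide. If $x_1=1$ and $x_2=\dots=x_n=2$, the sum modulo 4 reveals the first report. A short output is not enough either. Publishing the index and report of one random labeler takes $O(\log n)$ bits, yet it gives no meaningful amplification when $\delta\ll1/n$.

**Our contributions.** We prove, to our knowledge, the first amplification theorems for RR with arbitrary public features.

1. For any sum of randomized reports in any abelian group, labeler $i$ receives the shuffling guarantee with $1/n$ replaced by a score $q_i$. The scores add up to at most a constant times the entropy of the sum, for a fixed number of possible reports (Theorem 3.1).
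2. For log-concave features, all scores are $\widetilde O(d/n)$. The RR estimator is then centrally label-DP with an additive cost and no added noise (Theorem 3.3).
3. For any design with small leverage scores, a vanishing amount of Gaussian smoothing makes RR match the standard calibration of the Gaussian mechanism, including its leading constant. This holds in every dimension (Theorem 4.1 and Corollary 4.2).

## 2. Preliminaries

Labeler $i\in[n]$ sees a public state $s_i$ and two public actions $a_i^0,a_i^1$, and holds a label $y_i\in\{\pm1\}$. Let $x_i=\phi(s_i,a_i^1)-\phi(s_i,a_i^0)\in\mathbb R^d$, and set
$$\Sigma=\sum_i x_ix_i^\top,\qquad \Sigma_{\mathcal D}=\Sigma/n,\qquad \tau_i=x_i^\top\Sigma^{-1}x_i,\qquad \tau=\max_i\tau_i .$$
If $\Sigma$ is singular, we work in the span of the features. The leverage scores $\tau_i$ sum to at most $d$. The letters $c,C$ denote absolute positive constants whose values may change.

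All privacy statements hold for arbitrary labels. Only the accuracy statements use the following assumption.

**Assumption 2.1** (Bounded Bradley–Terry–Luce model)**.** The labels are independent, with $\mathbb P[y_i=1]=1/(1+e^{-x_i^\top\theta^*})$. Moreover $\|\phi\|\le L$ and $\theta^*\in\Theta_B=\{\theta:\langle\mathbf 1,\theta\rangle=0,\ \|\theta\|\le B\}$.

**The estimator.** RR (Warner, 1965) produces a report $\tilde y_i$ by flipping $y_i$ with probability $\nu=1/(e^{\varepsilon_0}+1)$. Put $\rho=1-2\nu=\tanh(\varepsilon_0/2)$ and
$$S=\sum_{i}\tilde y_ix_i,\qquad \widehat\theta(S)\in\operatorname*{argmin}_{\theta\in\Theta_B}\ \sum_i\log\Big(2\cosh\frac{x_i^\top\theta}{2}\Big)-\frac{\langle S,\theta\rangle}{2\rho}.\tag{1}$$
The per-sample gradients of this objective are the de-biased gradients of Chowdhury & Zhou (2023). Its minimizer is the RR estimator of Chowdhury et al. (2024).

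**Differential privacy.** Write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 2.2** (Protection)**.** A mechanism $\mathcal M$ *$(\varepsilon,\delta)$-protects* labeler $i$ if $\mathcal M(y)\approx_{\varepsilon,\delta}\mathcal M(y')$ for all $y,y'$ that differ only in coordinate $i$. It is *centrally $(\varepsilon,\delta)$-label DP* if it protects every labeler.

The adversary knows all features and all other true labels, and sees $S$ but not the individual reports. Secure aggregation provides this view. If the reports do leak, local $\varepsilon_0$-privacy remains.

**Lemma 2.3** (From reports to labels)**.** *Let the reports be independent, and let the laws of labeler $i$'s report under any two labels be within total variation distance $\rho$. Suppose that, for every choice of the other labels, the laws of the output given her possible reports are pairwise $\approx_{\varepsilon',\delta}$. Then she is $(\rho(e^{\varepsilon'}-1),\delta)$-protected.*

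**Performance measure.** We measure error in the semi-norm $\|\cdot\|_{\Sigma_{\mathcal D}}$. For $\lambda\ge0$, let $S_\lambda=S+N(0,\lambda\Sigma)$ with independent noise, so that $S_0=S$. The following bound is a version of that of Chowdhury et al. (2024).

**Lemma 2.4** (Error of estimation)**.** *Under Assumption 2.1, with $\gamma=1/(2+e^{-2LB}+e^{2LB})$,*
$$\mathbb E\,\|\widehat\theta(S_\lambda)-\theta^*\|_{\Sigma_{\mathcal D}}^2\le\frac{1+\lambda}{4\gamma^2\rho^2}\cdot\frac dn .$$

Both lemmas are proved in Appendix C.

## 3. Amplification without Added Noise

Our first result uses only additivity, so we state it in general. Each labeler independently draws a report $\tilde y_i$ from a set of $K$ values. Each value has probability at least $\nu\in(0,1/K)$, whatever her label is. Put $\rho=1-K\nu$.

Public maps $z_i$ send reports into an abelian group, and the mechanism releases $S=\sum_iz_i(\tilde y_i)$. Let $h$ be the Shannon entropy, in nats, that $S$ would have if all reports were uniform. Thus $h$ is at most the logarithm of the number of possible sums.

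**Theorem 3.1** (Amplification by aggregation)**.** *There are numbers $q_1,\dots,q_n\in[0,1]$, depending only on the maps $z_i$, with*
$$\sum_i q_i\le4Kh$$
*and the following property. For every $\delta\in(0,1/2]$, the release of $S$ $(\varepsilon_i,\delta)$-protects labeler $i$, where*
$$\varepsilon_i=40\rho\sqrt{\frac{q_i\log(2/\delta)}{K\nu}},$$
*whenever $\varepsilon_i\le2\rho$.*

The proof is in Appendix A. Counting the large scores gives the next statement.

**Corollary 3.2** (Every design)**.** *Let $x_1,\dots,x_n$ be any points of a scaled copy of the grid $\{-M,\dots,M\}^d$. Let $0<\varepsilon\le2\rho$ and $\delta\in(0,1/2]$. Then $S$, and hence $\widehat\theta(S)$, $(\varepsilon,\delta)$-protects all but at most*
$$6400\cdot\frac{(e^{\varepsilon_0}-1)^2}{e^{\varepsilon_0}+1}\cdot\frac{d\log(2nM+1)\log(2/\delta)}{\varepsilon^2}$$
*labelers. The exceptional set does not depend on the labels or on the coins of RR.*

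The number of exceptions grows only logarithmically with $n$. For a broad class of random designs there are none.

**Theorem 3.3** (Every labeler)**.** *Fix $\beta\in(0,1/2]$, and let $t=\lceil\log(2n/\beta)\rceil$ and $\bar h=d\log(2nM+1)$. In grid units, let $x_i=\lfloor X_i\rfloor$, where the $X_i$ are i.i.d. with a log-concave density on $[-M,M]^d$. Suppose that $n\ge Ct^3\bar h$ and that the grid is fine, in the sense that $\mathrm{TV}(X_1,X_1+e_j)\le1/(4dt)$ for all $j\in[d]$.*

*With probability at least $1-\beta$ over the features, $S$ and $\widehat\theta(S)$ are centrally $(\varepsilon,\delta)$-label DP with*
$$\varepsilon=C\,t\,\rho\sqrt{\frac{\bar h\log(2/\delta)}{\nu n}},\tag{2}$$
*for all $\varepsilon_0>0$ and $\delta\in(0,1/2]$ such that $\varepsilon\le2\rho$.*

This is also proved in Appendix A. Any fixed density meets the fineness condition on a fine enough grid. For the uniform law on the cube, $M\ge2dt$ suffices.

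**Cost of privacy.** Let $\varepsilon\le1$ be a central budget, suppose also that $n\ge Ct^2\bar h\log(2/\delta)$, and choose $\varepsilon_0$ to satisfy (2). Since $1/\rho^2\le1+4\nu/\rho^2$, Lemma 2.4 gives
$$\mathbb E\,\|\widehat\theta(S)-\theta^*\|_{\Sigma_{\mathcal D}}^2\le\frac1{4\gamma^2}\Big(\frac dn+\widetilde O\Big(\frac{d^2}{n^2\varepsilon^2}\Big)\Big).$$
The cost is additive, as for a central method. The estimator is nevertheless unmodified and still locally private.

**Lower bound.** Leverage limits how much amplification is possible. The next statement is proved in Appendix C.

**Proposition 3.4.** *If $S_\lambda$ $(\varepsilon,\delta)$-protects labeler $i$, then*
$$\varepsilon+2\sqrt\delta\ \ge\ \min\Big\{1,\ \rho\sqrt{3\tau_i/(1-\rho^2+\lambda)}\Big\}.$$

For a full-rank design $\tau\ge d/n$, so (2) is tight up to logarithmic factors for small $\delta$.

Corollary 3.2 is tight as well. Let $\varepsilon<1/2$ and $\delta\le\varepsilon^2/4$, and give each coordinate vector to $k=\lfloor\rho^2/(6\nu\varepsilon^2)\rfloor\ge1$ labelers. Then $\tau_i=1/k$, and none of these $dk$ labelers is protected. This matches the corollary up to logarithmic factors.

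Some dependence on precision is also necessary. With $d=1$ and $x_i=2^i$, the sum reveals every report.

**Comparison with Feldman et al. (2021).** For identical randomizers, shuffling gives $\varepsilon=O\big(\rho\sqrt{\log(1/\delta)/(\nu n)}\big)$. When all $x_i$ are equal, our scores are $O(1/n)$, and we recover this bound for binary RR. Their proof regards other users as clones of the target. In our setting no other user need resemble the target. We show that the *sum of a random group* of users acts as a clone, and we bound the required group sizes by entropy.

**Comparison with other privacy guarantees for aggregates.** Brahmbhatt et al. (2023) obtain label DP from sums with secret Gaussian weights, assuming a large regression residual. Our coefficients are public and the labels are unrestricted.

Noiseless privacy (Bhaskar et al., 2011) relies on randomness in the data, and our proof gives a general result in that model. Consider independent secret bits with means in $[\nu,1-\nu]$, and let $\varepsilon\le1$. The exact answers to *any* $d$ fixed counting queries leave all but $O(d\log n\log(1/\delta)/(\nu\varepsilon^2))$ of the bits $(\varepsilon,\delta)$-indistinguishable.

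## 4. Amplification at the Gaussian Rate

In the example from Section 1, the first labeler has small leverage but is exposed for an arithmetic reason. Smoothing at the scale of a single summand removes every such obstruction. After that, privacy is governed by the covariance alone.

**Theorem 4.1** (Sums are as private as Gaussians)**.** *Let $Z_1,\dots,Z_n$ be independent random vectors in $\mathbb R^d$, each supported on a set of diameter at most $D$. Let $G\sim N(0,I)$ be independent of them, and put $Y=G+\sum_jZ_j$. Let $\delta\in(0,1/2]$ and suppose that $\eta:=D\sqrt{\log(3n/\delta)}\le c$. Then, for every $v\in\mathbb R^d$,*
$$Y+v\ \approx_{\varepsilon,\delta}\ Y,\qquad \varepsilon=(1+C\eta)\sqrt{2\log(3/\delta)}\;\|v\|_{\operatorname{Cov}(Y)^{-1}},$$
*provided that $\varepsilon\le1$.*

The dimension does not appear, and $G$ may account for an arbitrarily small share of the covariance.

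**Corollary 4.2.** *For any features and any $\delta\in(0,1/2]$, suppose that $\eta:=\sqrt{\tau\log(3n/\delta)/\lambda}\le c$. Then $S_\lambda$ $(\varepsilon_i,\delta)$-protects every labeler $i$, with*
$$\varepsilon_i=(1+C\eta)\cdot2\sinh(\varepsilon_0/2)\sqrt{2\tau_i\log(3/\delta)} .$$

Both proofs are in Appendix B. The smoothing requirement is necessary up to its logarithm: in the example from Section 1, noise with $\lambda\ll\tau$ leaves the residue modulo 4 readable.

**Cost of privacy.** Take $\lambda=(\tau\log(3n/\delta))^{1/3}\le c$, so that $\eta=\lambda$, and let $\varepsilon=\max_i\varepsilon_i$. Since $1/\rho^2=1+1/\sinh^2(\varepsilon_0/2)$, Lemma 2.4 gives
$$\mathbb E\,\|\widehat\theta(S_\lambda)-\theta^*\|_{\Sigma_{\mathcal D}}^2\le\frac{1+C\lambda}{4\gamma^2}\Big(\frac dn+\frac{8d\tau\log(3/\delta)}{n\varepsilon^2}\Big).$$
A curator with the raw labels could instead add $N\big(0,8\tau\log(1.25/\delta)\Sigma/\varepsilon^2\big)$ to $\sum_iy_ix_i$. The same calculation gives her this bound, with $1.25$ in place of $3$ and without the factor $1+C\lambda$. Running that mechanism on top of RR would also give both guarantees, at about twice the privacy variance. Corollary 4.2 shows that almost all of this second noise is redundant.

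**Comparison with distributed noise and limit theorems.** The binomial and distributed discrete Gaussian mechanisms (Agarwal et al., 2018; Kairouz et al., 2021) use purpose-built noise that is independent across coordinates. Our summands are arbitrary, and under RR each has rank one.

Dong et al. (2021) prove a Gaussian privacy limit for certain log-concave noises and most shift directions. Our statement covers every direction.

Entropic central limit theorems (Eldan et al., 2020) have errors that grow with the dimension. Theorem 4.1 cannot follow from closeness to a Gaussian in total variation. With independent non-Gaussian coordinates, that distance can be close to one while the theorem still applies.

**Extension to K-wise comparison data.** In the Plackett–Luce model, the label enters the log-loss linearly, through the feature vector of the chosen action. Under $K$-ary RR, the de-biased estimator therefore depends on the reports only through $\sum_i\phi(s_i,a_{i,\tilde y_i})$. Theorem 3.1 applies with $\nu=1/(e^{\varepsilon_0}+K-1)$ and $\rho=(e^{\varepsilon_0}-1)/(e^{\varepsilon_0}+K-1)$. Theorem 4.1 and Lemma 2.3 apply to the smoothed sum.

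## 5. Conclusion

Summation amplifies local privacy even when every message identifies its sender. The de-biased RR estimator is therefore far more private than its local budget suggests.

Two questions remain. We do not know whether the exceptional labelers in Corollary 3.2 can be identified efficiently. Also, the noisy-label MLE and the single-sample SGD iterate of Chowdhury & Zhou (2023) are not functions of $S$, so our theorems do not cover them.

## References

Agarwal, N., Suresh, A. T., Yu, F., Kumar, S., and McMahan, H. B. cpSGD: Communication-efficient and differentially-private distributed SGD. *NeurIPS*, 2018.

Ashikhmin, A., Kramer, G., and ten Brink, S. Extrinsic information transfer functions: Model and erasure channel properties. *IEEE Transactions on Information Theory*, 2004.

Balle, B., Bell, J., Gascón, A., and Nissim, K. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

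Bhaskar, R., Bhowmick, A., Goyal, V., Laxman, S., and Thakurta, A. Noiseless database privacy. *ASIACRYPT*, 2011.

Borell, C. Convex measures on locally convex spaces. *Arkiv för Matematik*, 1974.

Brahmbhatt, A., Saket, R., Havaldar, S., Nasery, A., Makhija, Y., and Raghuveer, A. Label differential privacy via aggregation. arXiv:2310.10092, 2023.

Cai, T. T., Wang, Y., and Zhang, L. Score attack: A lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.

Cheu, A., Smith, A., Ullman, J., Zeber, D., and Zhilyaev, M. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

Cho, Y. H. and Sun, W. W. Privacy-preserving reinforcement learning from human feedback via decoupled reward modeling. arXiv:2603.22563, 2026.

Chowdhury, S. R. and Zhou, X. Differentially private reward estimation from preference based feedback. 2023.

Chowdhury, S. R., Zhou, X., and Natarajan, N. Differentially private reward estimation with preference feedback. *AISTATS*, 2024.

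Chua, L., Ghazi, B., Kumar, R., Manurangsi, P., Sun, Z., and Zhang, C. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

Dong, J., Su, W. J., and Zhang, L. A central limit theorem for differentially private query answering. *NeurIPS*, 2021.

Dubhashi, D. and Ranjan, D. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 1998.

Eldan, R., Mikulincer, D., and Zhai, A. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*, 2020.

Erlingsson, Ú., Feldman, V., Mironov, I., Raghunathan, A., Talwar, K., and Thakurta, A. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019.

Feldman, V., McMillan, A., and Talwar, K. Hiding among the clones. *FOCS*, 2021.

Ghazi, B., Golowich, N., Kumar, R., Manurangsi, P., and Zhang, C. Deep learning with label differential privacy. *NeurIPS*, 2021.

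Kairouz, P., Liu, Z., and Steinke, T. The distributed discrete Gaussian mechanism for federated learning with secure aggregation. *ICML*, 2021.

Ledoux, M., Nourdin, I., and Peccati, G. Stein's method, logarithmic Sobolev and transport inequalities. *Geometric and Functional Analysis*, 2015.

Mineka, J. A criterion for tail events for sums of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 1973.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Prékopa, A. Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum*, 1971.

Warner, S. L. Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association*, 1965.

Zhu, B., Jiao, J., and Jordan, M. I. Principled reinforcement learning with human feedback from pairwise or K-wise comparisons. *ICML*, 2023.

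## A. Derivation of privacy bounds without added noise

For $A\subseteq[n]$, let $S_A=\sum_{j\in A}z_j(\xi_j)$, where the $\xi_j$ are independent uniform reports. A *$q$-subset* contains each element independently with probability $q$. We use two facts.

**(F1)** For fixed $x$, the distance $\mathrm{TV}(S_A,S_A+x)$ is non-increasing in $A$. Indeed, enlarging $A$ convolves both laws with the same law.

**(F2)** Suppose that items are placed in bins independently, and let $A_1,\dots,A_k$ be the contents of distinct bins. For nonnegative non-increasing set functions $f_l$, we have $\mathbb E\prod_lf_l(A_l)\le\prod_l\mathbb Ef_l(A_l)$. This is negative association (Dubhashi & Ranjan, 1998).

### Proof of Theorem 3.1

**Step 1: The scores.** For a $q$-subset $A$ of $[n]\setminus\{i\}$, define
$$m_i(q)=\max_{a,b}\ \mathbb E_A\,\mathrm{TV}\big(S_A+z_i(a),\,S_A+z_i(b)\big).$$
This function is continuous, and it is non-increasing by (F1). Let $q_i$ be the least $q$ with $m_i(q)\le1/2$, or $1$ if there is none.

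We argue as in the area theorem of coding theory (Ashikhmin et al., 2004). Let $F(q)=\mathbb E_AH(S_A)$ for a $q$-subset $A$ of $[n]$. Then $F(0)=0$, $F(1)=h$, and
$$F'(q)=\sum_i\mathbb E_A\big[H(S_{A\cup\{i\}})-H(S_A)\big],$$
where in the $i$-th term $A$ is a $q$-subset of $[n]\setminus\{i\}$.

Let $P_a$ be the law of $S_A+z_i(a)$, and let $\bar P$ be the average of these $K$ laws. Each $P_a$ has entropy $H(S_A)$, so the bracket equals $\frac1K\sum_a\mathrm{KL}(P_a\|\bar P)$. By Pinsker's inequality, for any $a\ne b$ this is at least
$$\frac2K\big(\mathrm{TV}(P_a,\bar P)^2+\mathrm{TV}(P_b,\bar P)^2\big)\ge\frac1K\mathrm{TV}(P_a,P_b)^2 .$$
Jensen's inequality and integration over $q$ give
$$\sum_i\int_0^1m_i(q)^2\,dq\le Kh.\tag{3}$$
Since $m_i>1/2$ on $[0,q_i)$, we obtain $\sum_iq_i\le4Kh$.

**Step 2: Random groups.** Fix $i$, the other labels, and two reports $a,b$. Put
$$x=z_i(b)-z_i(a),\qquad\Lambda=\log(2/\delta)\ge1,\qquad\varepsilon'=20\sqrt{q_i\Lambda/(K\nu)}.$$
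The hypothesis says that $\varepsilon'\le1$, which forces $q_i<1$. If $q_i=0$, then $z_i$ is constant and there is nothing to prove. Otherwise let $k=\lfloor K\nu/q_i\rfloor$. Since $K\nu/q_i\ge400\Lambda$, we have $k\ge\frac{399}{400}K\nu/q_i\ge399\Lambda$.

Each report is a mixture of the uniform law, with weight $K\nu$, and a residual law (cf. Balle et al., 2019). So we may generate the other reports as follows. Put each $j\ne i$ into one of the groups $A_1,\dots,A_k$, with probability $K\nu/k$ each, and otherwise into a residual group. Members of $A_1,\dots,A_k$ report uniformly, and the rest use their residual laws.

Each $A_l$ is a $q$-subset with $q=K\nu/k\ge q_i$. Hence the overlap $o(A)=1-\mathrm{TV}(S_A,S_A+x)$ satisfies $\mathbb E\,o(A_l)\ge1/2$.

**Step 3: Each group yields a clone with constant probability.** We extract a Bernoulli part, as in Mineka (1973). Fix $A$, let $p$ be the mass function of $S_A$, and put $r(g)=\min\{p(g),p(g+x)\}$. Then
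$$\sum_gr(g)=o(A),\qquad p(g)\ge\tfrac12\big(r(g)+r(g-x)\big).$$
Thus $S_A$ can be sampled as follows. With probability $o(A)$, output $V+\zeta x$, where $V\sim r/o(A)$ and $\zeta$ is an independent fair bit. Otherwise sample from the remaining mass.

Do this independently for the $k$ groups, and let $N$ count those that take the first branch. Under reports $a$ and $b$, the output is then respectively
$$U+Tx\qquad\text{and}\qquad U+(T+1)x .\tag{4}$$
Here $(U,N)$ has the same law in both cases, and $T\sim\mathrm{Bin}(N,1/2)$ given $(U,N)$.

By (F1) and (F2),
$$\mathbb Ee^{-N}=\mathbb E\prod_l\big(1-(1-e^{-1})\,o(A_l)\big)\le\Big(\frac{1+e^{-1}}2\Big)^k .$$
Markov's inequality gives $\mathbb P[N<k/4]\le e^{-k/8}\le\delta/2$.

**Step 4: The binomial hides a unit shift.** Condition on $(U,N)$ with $N\ge k/4$. Let $w=\sqrt{N\Lambda/2}$, so that $1\le w\le N/4$. Hoeffding's inequality gives $\mathbb P[T>N/2+w]\le\delta/2$. For integers $0\le s\le N/2+w$,
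$$\frac{\mathbb P[T+1=s+1]}{\mathbb P[T=s+1]}=\frac{s+1}{N-s}\le1+\frac{12w}N\le e^{17\sqrt{\Lambda/k}}\le e^{\varepsilon'} .$$
The reflection $s\mapsto N+1-s$ exchanges the laws of $T$ and $T+1$. Hence $T\approx_{\varepsilon',\delta/2}T+1$.

Averaging over $(U,N)$ shows that the two outputs in (4) are $\approx_{\varepsilon',\delta}$. Any two report laws are within total variation distance $1-K\nu=\rho$. Lemma 2.3 and the inequality $e^{\varepsilon'}-1\le2\varepsilon'$ finish the proof. □

### Proof of Theorem 3.3

Here $K=2$, $z_i(\pm1)=\pm x_i$, and $h\le\bar h$ for every design. Let $k=\lfloor n/(4608\,t^2\bar h)\rfloor$. The hypothesis on $n$ ensures that $k\ge8t$. By Theorem 3.1, it suffices to show that with probability at least $1-\beta$ we have $m_i(1/k)\le1/2$ for all $i$.

**Step 1: A typical feature is hidden.** For $v\in\mathbb Z^d$, put
$$T_v(A)=\mathrm{TV}(S_A,S_A+2v),\qquad\mathcal N(v)=\mathbb E\,T_v(A).$$
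The distance is computed given the features. The expectation is over a $(1/k)$-subset $A$ of $n-1$ labelers and over their features. By translation invariance and the triangle inequality, $\mathcal N$ is even and subadditive.

By (3) and monotonicity, $\sum_im_i(1/k)^2\le2k\bar h$. Exchangeability and Jensen's inequality then give
$$\mathbb E\,\mathcal N(x_1)=\mathbb E\,m_1(1/k)\le\sqrt{2k\bar h/n}\le\frac1{48t}.$$
Let $\mu$ be the law of $X_1$, let $s=1/(12t)$, and set $\mathcal G=\{z\in\mathbb R^d:\mathcal N(\lfloor z\rfloor)\le s\}$. Markov's inequality gives $\mu(\mathcal G)\ge3/4$.

**Step 2: All but an exponentially small fraction are hidden.** We adapt the argument of Borell (1974).

First let $w$ be an integer vector with $\|w\|_\infty\le t$. Fineness gives $\mathrm{TV}(X_1,X_1+w)\le1/4$, so $\mathbb P[X_1+w\in\mathcal G]\ge1/2$. Hence some $z$ has both $z\in\mathcal G$ and $z+w\in\mathcal G$. It follows that $\mathcal N(w)\le2s$.

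Next let $\mathcal B=\{z:\mathcal N(\lfloor z\rfloor)>1/4\}$. Suppose that $g'=\frac1tz+(1-\frac1t)g$ with $g,g'\in\mathcal G$. Then
$$\lfloor z\rfloor=t\lfloor g'\rfloor-(t-1)\lfloor g\rfloor+w$$
for an integer vector $w$ with $\|w\|_\infty\le t$. So $\mathcal N(\lfloor z\rfloor)\le(2t+1)s\le1/4$, and $z\notin\mathcal B$. Thus $\frac1t\mathcal B+(1-\frac1t)\mathcal G$ is disjoint from $\mathcal G$.

A measure with a log-concave density satisfies $\mu(\alpha E+(1-\alpha)E')\ge\mu(E)^\alpha\mu(E')^{1-\alpha}$ for $\alpha\in(0,1)$ (Prékopa, 1971; Borell, 1974). Therefore $\frac14\ge\frac34\,\mu(\mathcal B)^{1/t}$, that is, $\mu(\mathcal B)\le3^{-t}$.

**Step 3: Concentration over the design.** Condition on $x_i=v$ with $\mathcal N(v)\le1/4$. Assign the other labelers independently and uniformly to groups $A_1,\dots,A_k$. Then $k\,m_i(1/k)$ is the mean of $\sum_lT_v(A_l)$ over this assignment.

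Given the assignment, the variables $T_v(A_l)$ depend on disjoint sets of features and are independent. The function $A\mapsto\mathbb E_{\text{features}}\,e^{T_v(A)}$ is non-increasing by (F1). Jensen's inequality and (F2) give
$$\mathbb E\,e^{k\,m_i(1/k)}\le\mathbb E\prod_le^{T_v(A_l)}\le\big(\mathbb E\,e^{T_v(A_1)}\big)^k\le\Big(1+\frac{e-1}4\Big)^k .$$
By Markov's inequality, $m_i(1/k)>1/2$ has conditional probability at most $e^{-k/8}$. A union bound over $i$ bounds the total failure probability by $n(3^{-t}+e^{-k/8})\le\beta$. □

## B. Derivation of the Gaussian-rate privacy bound

We derive an approximate integration-by-parts formula for $Y$. For variables that have a Stein kernel, Gaussian smoothing turns the kernel into such a formula (Ledoux et al., 2015). Discrete variables generally have none, and the next lemma supplies a substitute. Let $\varphi$ be the standard normal density.

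**Lemma B.1.** *Let $R\ge4$ and $0<a\le1/R$. There is an even function $\psi$ with $|\psi-1|\le Ca^2R^2$ such that*
$$r(y):=(\psi\varphi)(y-a)-(\psi\varphi)(y+a)+a\varphi'(y-a)+a\varphi'(y+a)$$
*satisfies $\int|r|\le Ce^{-R^2/2}$.*

*Proof.* Define
$$H_+(y)=-a\varphi'(y)-2a\sum_{k\ge1}\varphi'(y+2ka),\qquad H_-(y)=H_+(-y).$$
By telescoping, both functions solve
$$H(y-a)-H(y+a)=-a\varphi'(y-a)-a\varphi'(y+a).\tag{5}$$
The value $H_+(y)$ is the trapezoid rule with step $2a$ for the integral $\int_y^\infty(-\varphi')=\varphi(y)$. So for $y\ge0$,
$$|H_+(y)-\varphi(y)|\le\frac{a^2}2\int_y^\infty|\varphi'''|\le Ca^2(1+y^2)\varphi(y).$$
For $|y|\le1/a$, Poisson summation gives
$$|H_-(y)-H_+(y)|=\Big|2a\sum_{k\in\mathbb Z}\varphi'(y+2ka)\Big|\le2\sum_{m\ge1}\frac{\pi m}ae^{-\pi^2m^2/(2a^2)}\le Ca^2\varphi(y).$$
Thus $H=(H_++H_-)/2$ is even, solves (5), and satisfies $|H-\varphi|\le Ca^2R^2\varphi$ on $[-R,R]$.

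Set $\psi=H/\varphi$ on $[-R,R]$ and $\psi=1$ elsewhere. Then $r$ vanishes for $|y|\le R-a$. Since $\psi$ is bounded and $aR\le1$,
$$\int|r|\le C\int_{|y|\ge R-2a}(\varphi+|\varphi'|)\le Ce^{-R^2/2}.\qquad\square$$

### Proof of Theorem 4.1

We may assume that $D>0$, $v\neq0$ and $\mathbb EZ_j=0$. Then $\|Z_j\|\le D$. Put
$$\Lambda=\log(3/\delta),\qquad V_j=\operatorname{Cov}(Z_j),\qquad u=\operatorname{Cov}(Y)^{-1}v,\qquad\sigma_j^2=u^\top V_ju .$$
Writing $\mu=\|v\|_{\operatorname{Cov}(Y)^{-1}}$, we have
$$v=u+\sum_jV_ju,\qquad\mu^2=\|u\|^2+\sum_j\sigma_j^2 .$$
Throughout, $f:\mathbb R^d\to[0,1]$ is smooth with bounded gradient.

**Step 1: Integration by parts.** Take $R^2=\log(3n/\delta)/\eta$, so that $D^2R^2=\eta$. For $0<\|x\|\le D$, apply Lemma B.1 with $a=\|x\|$ and set $\psi_x(g)=\psi(\langle g,x\rangle/a)$. Set $\psi_0=1$. Then $\psi_x=\psi_{-x}$ and $|\psi_x-1|\le C\eta$.

Integrating by parts along the direction of $x$ shows that, for every $m\in\mathbb R^d$, the two expectations
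$$\mathbb E\big[\psi_x(G)\big(f(m+x+G)-f(m-x+G)\big)\big],\qquad\mathbb E\big\langle x,\nabla f(m+x+G)+\nabla f(m-x+G)\big\rangle\tag{6}$$
differ by at most $\int|r|\le Ce^{-R^2/2}$. For $c$ small enough, this is at most $\eta e^{-\Lambda}/n$.

Let $Z_j'$ be an independent copy of $Z_j$, and define
$$X_j=\tfrac12(Z_j-Z_j'),\qquad w_j=\mathbb E\big[\,2\langle u,X_j\rangle\,\psi_{X_j}(G)\ \big|\ Z_j,G\,\big].$$
Write $Y=M_j+X_j+G$. Swapping $Z_j$ and $Z_j'$ fixes $M_j$ and negates $X_j$. Hence
$$\mathbb E[w_jf(Y)]=\mathbb E\big[\langle u,X_j\rangle\,\psi_{X_j}(G)\big(f(M_j+X_j+G)-f(M_j-X_j+G)\big)\big].$$
Apply (6) given $(M_j,X_j)$, and use the swap again. Up to an error of at most $\sigma_j\eta e^{-\Lambda}/n$, the right side equals
$$\mathbb E\big[2\langle u,X_j\rangle\langle X_j,\nabla f(Y)\rangle\big]=\mathbb E\big\langle\tfrac12(Z_jZ_j^\top+V_j)u,\ \nabla f(Y)\big\rangle .$$

Let $\Delta=\frac12\sum_j(Z_jZ_j^\top-V_j)u$, which is independent of $G$. Gaussian integration by parts gives
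$$\mathbb E[\langle u-\Delta,G\rangle f(Y)]=\mathbb E\langle u-\Delta,\nabla f(Y)\rangle.$$
Adding this identity to the $n$ previous ones yields
$$\mathbb E\langle v,\nabla f(Y)\rangle\le\mathbb E[W_1f(Y)]+\mathbb E[W_2f(Y)]+\eta\mu e^{-\Lambda},\tag{7}$$
where $W_1=\langle u,G\rangle+\sum_jw_j$ and $W_2=-\langle\Delta,G\rangle$.

In the next two steps, assume that $\alpha:=\mathbb Ef(Y)\ge e^{-\Lambda}$.

**Step 2: The main term.** Given $G$, the $w_j$ are independent, and they are centered by the swap symmetry. For $c$ small, they are bounded by $b=2D\mu$. The conditional $L^2$ norm of $w_j-\langle u,Z_j\rangle$ is at most $C\eta\sigma_j$, so $\mathbb E[w_j^2\mid G]\le(1+C\eta)\sigma_j^2$.

A centered variable $w$ with $|w|\le b$ satisfies $\log\mathbb Ee^{sw}\le\frac12s^2e^{sb}\,\mathbb Ew^2$ for $s>0$. Take $s=\sqrt{2\Lambda}/\mu$, so that $sb\le3\eta$. Averaging first over the $Z_j$ and then over $G$,
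$$\log\mathbb Ee^{sW_1}\le(1+C\eta)\,s^2\mu^2/2=(1+C\eta)\Lambda .$$
Jensen's inequality under the probability density $f(Y)/\alpha\le1/\alpha$ gives
$$\frac{\mathbb E[W_1f(Y)]}\alpha\le\frac1s\log\frac{\mathbb Ee^{sW_1}}\alpha\le(1+C\eta)\,\mu\sqrt{2\Lambda}.$$

**Step 3: The remainder.** For independent centered vectors $\xi_j$ in a Hilbert space with $\|\xi_j\|\le b'$, and for $p\ge2$, Pinelis (1994, Theorem 4.1) gives
$$\Big(\mathbb E\Big\|\sum_j\xi_j\Big\|^p\Big)^{1/p}\le C\Big(\sqrt p\,\Big(\sum_j\mathbb E\|\xi_j\|^2\Big)^{1/2}+p\,b'\Big).$$
The summands of $\Delta$ have norm at most $D^2\mu$, and their second moments sum to at most $D^2\mu^2$. With $p=2\Lambda$, we get $(\mathbb E\|\Delta\|^p)^{1/p}\le C\eta\mu$.

Given $\Delta$, the variable $W_2$ is $N(0,\|\Delta\|^2)$. So $\|W_2\|_{L^p}\le C\eta\mu\sqrt\Lambda$. Hölder's inequality and $\alpha^{-1/p}\le\sqrt e$ give
$$\mathbb E[W_2f(Y)]\le\alpha^{1-1/p}\,\|W_2\|_{L^p}\le C\eta\,\alpha\,\mu\sqrt\Lambda .$$

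**Step 4: Integration along the shift.** Let $\alpha(t)=\mathbb Ef(Y+tv)$. Apply (7) and Steps 2 and 3 to $f(\cdot+tv)$. They show that $\alpha'(t)\le\varepsilon\,\alpha(t)$ whenever $\alpha(t)\ge\delta/3$. Since $\varepsilon\le1$,
$$\alpha(1)\le e^\varepsilon\max\{\alpha(0),\delta/3\}\le e^\varepsilon\alpha(0)+\delta .$$
Because $Y$ has a density, this inequality extends to indicator functions by mollification. Replacing $v$ by $-v$ and translating gives the reverse inequality. □

### Proof of Corollary 4.2

Fix $i$ and the other labels, and multiply the output by $(\lambda\Sigma)^{-1/2}$. Without labeler $i$, it becomes $Y=G+\sum_{j\ne i}Z_j$, where $Z_j=\tilde y_j(\lambda\Sigma)^{-1/2}x_j$. We may take $D=2\sqrt{\tau/\lambda}$. Since $\tau\le\lambda$,
$$\operatorname{Cov}(Y)=I+\frac{1-\rho^2}\lambda\Big(I-\Sigma^{-1/2}x_ix_i^\top\Sigma^{-1/2}\Big)\succeq\max\Big\{1,\frac{1-\rho^2}\lambda\Big\}I .$$
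Flipping her report shifts the output by $\pm v$, where $v=2(\lambda\Sigma)^{-1/2}x_i$. Thus
$$\|v\|_{\operatorname{Cov}(Y)^{-1}}\le\min\Big\{D,\ 2\sqrt{\tau_i/(1-\rho^2)}\Big\}.$$
The first bound shows that Theorem 4.1 applies with some $\varepsilon'\le C\eta\le1$. Lemma 2.3 then gives protection at level $\rho(e^{\varepsilon'}-1)\le(1+C\eta)\rho\varepsilon'$. The second bound and the identity $\rho/\sqrt{1-\rho^2}=\sinh(\varepsilon_0/2)$ give the stated value. □

## C. Derivation of the remaining bounds

**Proof of Lemma 2.3.** Let $P_a$ be the law of the output given report $a$, and let $P,Q$ be its laws under two labels. Both are mixtures of the $P_a$, with weights within total variation distance $\rho$. Hence
$$P(E)-Q(E)\le\rho\big(\max_aP_a(E)-\min_aP_a(E)\big)\le\rho(e^{\varepsilon'}-1)\min_aP_a(E)+\delta .$$
Now use $\min_aP_a(E)\le Q(E)$ and $1+x\le e^x$. □

**Proof of Lemma 2.4.** On $\Theta_B$, the objective in (1) has Hessian at least $\gamma\Sigma$. Since $\mathbb E\tilde y_i=\rho\tanh(x_i^\top\theta^*/2)$, its gradient at $\theta^*$ is $(\mathbb ES_\lambda-S_\lambda)/(2\rho)$. First-order optimality and the Cauchy–Schwarz inequality give
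$$\|\widehat\theta-\theta^*\|_\Sigma\le\frac{\|S_\lambda-\mathbb ES_\lambda\|_{\Sigma^{-1}}}{2\gamma\rho}.$$
Square this, take expectations using $\operatorname{Cov}(S_\lambda)\preceq(1+\lambda)\Sigma$, and divide by $n$. □

**Proof of Proposition 3.4.** Assume that $\tau_i>0$, and consider the statistic $x_i^\top\Sigma^{-1}S_\lambda/\sqrt{\tau_i}$. Under either value of $y_i$ it has variance $V=1-\rho^2+\lambda$. Its two means differ by $m=2\rho\sqrt{\tau_i}$.

Let $U$ be this statistic minus the midpoint of the two means, and let $p,q$ be the two densities of the output. Then $\int U^2(p+q)=2(V+m^2/4)$.

Put $r=\big(|p-q|-\tanh(\varepsilon/2)(p+q)\big)_+$. Then $r\le p+q$, and protection implies $\int r\le2\delta$. Two applications of the Cauchy–Schwarz inequality give
$$m\le\frac\varepsilon2\int|U|(p+q)+\int|U|\,r\le(\varepsilon+2\sqrt\delta)\sqrt{V+m^2/4}.$$
If $\varepsilon+2\sqrt\delta\le1$, this yields $\frac34m^2\le(\varepsilon+2\sqrt\delta)^2V$, which is the claim. □
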